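# Optimal token binding for mesa-optimization under partial observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mesa-optimizer predicts a partially observed dynamical system by binding past observations into one token and regressing the next observation on that token in context. The usual binding copies the last $k$ observations. Here we ask when this is the best use of the available dimensions. For high-dimensional random orthogonal dynamics with observation noise, we compute the error of copying and show that its log-convex envelope gives the optimal error, to within one observation's worth of memory. The optimum ranges over all linear encodings whose length is sublinear in the state dimension. Copying is optimal at every budget when the signal-to-noise ratio is at most 2. At low noise it is far better to spend the memory on one frequency band, although the task prefers no band. With state dimension $n$, observation dimension $p$, noise variance $\sigma^2$ and $d=kp<n$ memory dimensions, copying has constant error. The optimal error, over encodings of any length, is $\sigma^{2(d-p)/n+o(1)}$.

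---

In-context learning needs a training set, and a sequence model must assemble one from its own inputs. Trained Transformers devote early layers to this job, copying neighboring tokens into a shared representation [1, 2]. Von Oswald et al. [1] call this step token binding, and interpret later layers as a least-squares solver acting on the bound tokens. Their mesa-layer makes this solver explicit. For noiseless, partially observed linear systems, they show that concatenating $k$ observations permits exact prediction once the concatenation is as large as the hidden state. Their Appendix D.3 remarks that a token of limited size might be better filled with other linear functions of the past, and suggests a numerical search for them.

Linear summaries of the past have been studied from several directions. Reservoir theory measures how well they retain inputs [3], and has found that good retention need not give good prediction [4]. Spectral filtering [5] and universal sequence preconditioning [6] construct fixed filters for systems whose eigenvalues lie on or near the real axis. Recent work gives worst-case lower bounds on the number of filters [7] and compares the last $k$ observations with the full history [8]. To our knowledge, no previous result determines the best error attainable at a given memory size on the task of [1], whose eigenvalues fill the unit circle, or decides whether copying attains it.

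In this paper we address both questions in the high-dimensional limit. We show that an encoding distributes its dimensions over frequencies, and that its error is bounded below by a geometric mean of the errors left at each frequency. Copying distributes dimensions evenly. Whether it is optimal therefore depends on the convexity of a single curve, and this changes with the noise level.

## Results

We use the partially observed generator of [1] with observation noise and without process noise:
$$h_{t+1}=Wh_t,\qquad s_t=Ch_t+\sigma\xi_t,\qquad t\in\mathbb Z .$$
Here $W$ is a Haar-distributed $n\times n$ orthogonal matrix, and $C\in\mathbb R^{p\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries. The vectors $h_0$ and $\xi_t$ are standard Gaussian. All of these are independent and are redrawn for each sequence. We take $\sigma>0$, so the signal-to-noise ratio is $1/\sigma^2$.

An *encoding* of dimension $d$ and length $L$ is a fixed linear map
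$$u_t=\sum_{j=1}^{L}E_j\,s_{t+1-j}\in\mathbb R^d .$$
We allow $L=\infty$ if $\sum_j\|E_j\|<\infty$, which includes every stable time-invariant linear recurrent layer with $d$ states. *Copying* is the encoding $u_t=(s_t,\dots,s_{t-k+1})$.

We score an encoding in two ways. The *mesa risk* is the long-context loss of a mesa-layer that reads it:
$$R(E)=\mathbb E\lim_{T\to\infty}\frac1{Tp}\sum_{t=1}^T\|s_{t+1}-\hat\Phi_tu_t\|^2 .$$
Here $\hat\Phi_t$ is the ridge regression fit, with a fixed regularizer, to the pairs $(u_{t'},s_{t'+1})_{1\le t'<t}$. The *oracle risk* is
$$R(E)=\frac1p\,\mathbb E\,\big\|s_{t+1}-\mathbb E[s_{t+1}\mid u_t,W,C]\big\|^2 .$$
Up to normalization and a term independent of $E$, this is the bottleneck objective of [1, Appendix D.3].

The two risks differ only through the law of a positive random variable $w$ of mean one. For the mesa risk $w$ is exponential, and for the oracle risk $w=1$. Statements apply to both unless we say otherwise.

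Throughout, $n\to\infty$ with $p/n\to\alpha>0$. The memory budget is $d\le kp$ for a fixed integer $k\ge1$.

### The error of copying

For $\ell\ge0$ put
$$\varepsilon(\ell)=\sigma^2+\mathbb E\,\frac{w}{1+w\ell}.$$
The map $\ell\mapsto\ell\varepsilon(\ell)$ is an increasing bijection of $[0,\infty)$, so we can define a function $r$ by
$$r\big(\ell\,\varepsilon(\ell)\big)=\varepsilon(\ell).\tag{1}$$
It decreases continuously from $r(0)=1+\sigma^2$ to $\sigma^2$. For the oracle risk,
$$r(\delta)=\tfrac12\Big(1+\sigma^2-\delta+\sqrt{(1+\sigma^2-\delta)^2+4\sigma^2\delta}\Big).\tag{2}$$

**Proposition 1 (Copying).** *The risk of copying the last $k$ observations converges to $r(k\alpha)$.*

As $\sigma\to0$, Eq. 2 tends to $\max(1-\delta,0)$. This recovers the condition $kp\ge n$ of [1].

### The optimal encoding, to within one token

Let $R_k$ be the infimum of $\liminf_n R(E^{(n)})$ over all sequences of encodings with $d\le kp$ and $L=o(n)$. These encodings may mix channels and time lags arbitrarily. Let $\check r$ be the largest function below $r$ whose logarithm is convex. It is nonincreasing, and continuous on $(0,\infty)$.

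**Proposition 2 (Optimal token binding).** *For every $k\ge1$, $\alpha>0$ and $\sigma>0$,*
$$\check r(k\alpha)\;\le\;R_k\;\le\;\min\big\{r(k\alpha),\ \check r((k-1)\alpha)\big\}.$$
*The upper bound is approached by at most $k$ scalar convolutions, applied identically to all channels, whose lengths do not depend on $n$. In particular, if $k\to\infty$ with $k\alpha=\delta$ fixed, then $R_k\to\check r(\delta)$.*

The encoding behind the bound $\check r((k-1)\alpha)$ uses two scalar filters, $b$ and $g$. The filter $b$ selects the frequencies on which memory is spent. The filter $g$ has weight one at lag zero, so $s-g*s$ is a fixed forecast computed from past observations. One slot of the token holds this forecast. The other $k-1$ slots hold delayed copies of $b*g*s$.

The reason for the gain is as follows. The fixed forecast is accurate outside the selected band, and pays for this with a large error inside it. The remaining slots describe that band in detail, so the in-context regression can cancel the large error.

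### Copying is optimal above a noise threshold

By Proposition 2, copying is optimal whenever $\check r(k\alpha)=r(k\alpha)$.

**Proposition 3 (Phase transition).**

*(i) If $\sigma^2\ge1/2$, then $\check r=r$. Hence $R_k=r(k\alpha)$ for all $k$ and $\alpha$.*

*(ii) Consider the oracle risk with $\sigma^2<1/2$. The function $\delta^{-1}\log\big(r(0)/r(\delta)\big)$ has a unique maximizer $\delta_*>0$. We have $\check r=r$ on $[\delta_*,\infty)$, while*
$$\check r(\delta)=r(0)^{1-\delta/\delta_*}\,r(\delta_*)^{\delta/\delta_*}<r(\delta)\qquad\text{for }0<\delta<\delta_* .$$
*Thus copying is optimal if $k\alpha\ge\delta_*$. At any fixed budget $k\alpha=\delta<\delta_*$, it is strictly suboptimal for all large $k$.*

Below $\delta_*$, the envelope is reached by covering a fraction $\delta/\delta_*$ of the frequencies at memory density $\delta_*$. It does not matter which frequencies are chosen. Evaluating Eq. 2 gives the following oracle risks when the memory is half the size of the state.

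| $\sigma^2$ | $\delta_*$ | copying, $r(1/2)$ | optimum for large $k$, $\check r(1/2)$ |
|---|---|---|---|
| $10^{-1}$ | 1.06 | 0.67 | 0.64 |
| $10^{-2}$ | 1.23 | 0.52 | 0.29 |
| $10^{-4}$ | 1.14 | 0.50 | 0.044 |

### Accurate prediction with fewer dimensions than the state

At low noise the slot spent on the fixed forecast cannot be saved, and longer filters do not improve the exponent. Define $R_k^\infty\le R_k$ in the same way as $R_k$, but with no restriction on $L$.

**Proposition 4 (Low-noise exponent).** *Let $k\alpha<1$. As $\sigma\to0$, the risk $r(k\alpha)$ of copying stays bounded away from zero, whereas*
$$\lim_{\sigma\to0}\frac{\log R_k}{\log\sigma^2}=\lim_{\sigma\to0}\frac{\log R_k^\infty}{\log\sigma^2}=(k-1)\alpha .$$

The experiments of [1] use the ratio $n/p=3$. At this ratio, copying two observations leaves a limiting oracle risk above $1/3$. The best token of the same size has risk $\sigma^{2/3+o(1)}$.

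## Discussion

The copying found in trained Transformers has an optimality property: on sufficiently noisy data, no linear encoding of the same size and sublinear length does better asymptotically. On clean data with a tight budget, copying loses an unbounded factor. The better encodings are channelwise convolutions, so realizing them needs no new layer. Whether training finds them is a separate question that we do not address.

The construction combines two known ideas. Subtracting a fixed forecast before regression is the principle of sequence preconditioning [6]. There the filter can be small on the whole spectrum, which Szegő's theorem [9] forbids in our setting. Allocating predictor order unevenly across subbands was studied by Rao and Pearlman [10] for a given signal spectrum. Our contributions are the lower bounds against arbitrary encodings, the encodings that match them, and the finding that uneven allocation wins even when all frequencies are statistically alike. The equation for a fixed filter bank (Lemma 4) is a deterministic equivalent of a familiar kind [11, 12]. We derive it here because the eigenvalues of $W$ are dependent.

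The results have limits. We take the context length to infinity first, then the dimension, and only then vary the noise. Process noise and input-dependent encodings are not covered. At fixed $k$ and $\sigma$, Proposition 2 leaves a gap of up to one token wherever $\check r<r$. For lengths comparable to $n$, filters can resolve individual eigenvalues, and there we determine only the exponent in Proposition 4.

## Methods

### Conventions and standard facts

We write $z=e^{i\theta}$, and $\int$ for the average over $\theta\in[-\pi,\pi]$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Implied constants may depend on $\sigma,\alpha,k$. Except in Lemma 4, they do not depend on the encoding.

We condition on $\det W$. Every bound on the risk holds for both signs, and therefore holds on average.

Almost surely, $W$ has $m$ pairs of eigenvalues $e^{\pm i\theta_a}$ with distinct $\theta_a\in(0,\pi)$, and $n-2m\le2$ simple real eigenvalues. We label the angles in uniformly random order and use two facts.

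**(F1)** [13, Chapter 3] The angles form the determinantal point process associated with the projection onto an $m$-dimensional space $\mathcal K$ of continuous functions. For every even integrable $\chi$,
$$\frac{2m}{n}\,\mathbb E\chi(\theta_1)=\int\rho\chi,\qquad \rho(\theta)=1+\frac1n\Big(-1\pm\frac{\sin(n-1)\theta}{\sin\theta}\Big).$$
Consequently $0\le\rho\le2$ and $\int|\rho-1|^2=O(1/n)$. Each Fourier coefficient of $\rho-1$ has modulus at most $2/n$.

**(F2)** [14, Section 3; 15] If $\mathcal K'\subset\mathcal K$ are finite-dimensional, their determinantal processes can be coupled so that the first is contained in the second.

### Spectral form of the two risks

Choose unit vectors with $Wv_a=e^{-i\theta_a}v_a$, and put $c_a=\sqrt n\,Cv_a$. The $c_a$ are i.i.d. standard complex Gaussian vectors in $\mathbb C^p$, independent of the angles.

Along a trajectory, the time average of $h_th_t^\top$ converges to a matrix $\Omega$ that is block diagonal in the invariant subspaces of $W$. On the $a$-th invariant plane it equals $w_aI_2$, where the $w_a=|v_a^*h_0|^2$ are i.i.d. exponential. Time averages of the noise converge to their expectations, and signal–noise cross terms vanish. Hence the empirical covariance of $(s_{t+1},u_t)$ converges almost surely to its covariance in the Gaussian model with $h_t\sim\mathcal N(0,\Omega)$.

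After removing linearly dependent rows of the encoding, the limiting covariance of $u_t$ is positive definite. So $\hat\Phi_t$ converges to the regression matrix $\Phi$ of this Gaussian model, and $T^{-1}\sum_t\|(\hat\Phi_t-\Phi)u_t\|^2\to0$. The mesa risk is therefore the expected regression error in the Gaussian model. The oracle risk is the same quantity with all $w_a=1$.

Both risks depend only on the row space of the encoding. We may therefore assume that
$$F(\theta)=\sum_{j\ge1}E_jz^j\quad\text{satisfies}\quad\int FF^*=I_d,\qquad d\le kp .$$

The error covariance is a Schur complement lying between $0$ and $\operatorname{Cov}(s_{t+1})$. The latter has norm at most $\sigma^2+\|C\|^2\|\Omega\|$, whose mean is $O(\log n)$. Dropping the real eigenvalues changes the Schur complement by rank at most two, and so changes the risk by $O(n^{-1}\log n)$. We drop them from now on.

Call $(\theta_a,c_a,w_a)$ a *mode*, and $(c_a,w_a)$ its *marks*. A *filter* is a bounded Borel matrix function $A(\theta)$ with $p$ columns and $A(-\theta)=\overline{A(\theta)}$. A scalar filter $x$ is identified with $xI_p$. Define the two-column matrix $A_a=\big(A(\theta_a)c_a,\ \overline{A(\theta_a)c_a}\big)$ and the real matrix
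$$[A,B]=\sigma^2\int AB^*+\frac1n\sum_{a=1}^m w_aA_aB_a^* .$$
When $z^j$ stands for $s_{t+1-j}$, this is the covariance of the outputs of $A$ and $B$ in the Gaussian model.

For deterministic scalar filters $x,y$, set
$$G=[F,F]\succeq\sigma^2I,\qquad \Phi_x=[x,F]G^{-1},\qquad x^\perp=x-\Phi_xF,$$
$$\langle x,y\rangle=\tfrac1p\mathbb E\operatorname{tr}[x^\perp,y^\perp]=\tfrac1p\mathbb E\operatorname{tr}[x^\perp,y].$$
This is a positive semidefinite symmetric bilinear form, and the risk is $R=\langle1,1\rangle$.

Suppose $|x|\le1$. Then $\sigma^2\Phi_x\Phi_x^\top\preceq[x,x]\preceq[1,1]$, which has two consequences. First,
$$\|\Phi_x\|\le M:=\|[1,1]\|^{1/2}/\sigma,\qquad \mathbb EM^2=O(\log n),\tag{3}$$
and $M$ depends only on the marks. Second, the function $\hat x=\frac1p\operatorname{tr}\big((\mathbb E\Phi_x)F\big)$ satisfies
$$\int|\hat x|^2\le\tfrac1p\|\mathbb E\Phi_x\|_F^2\le1+\sigma^{-2}.\tag{4}$$

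### Deleting one mode

A prime marks a quantity computed without mode 1, and we write $x'=x-\Phi_x'F$. The bound in Eq. 3 also holds for $\Phi_x'$. Let
$$\Lambda=\tfrac1nF_1^*G'^{-1}F_1,$$
a positive semidefinite $2\times2$ matrix. We have $G=G'+\frac{w_1}nF_1F_1^*$, and the normal equation $[x^\perp,F]=0$ reads $(\Phi_x-\Phi_x')G'=\frac{w_1}nx_1^\perp F_1^*$. Thus deleting a mode changes $G^{-1}$ and $\Phi_x$ by rank at most two. The same identities give
$$G^{-1}F_1=G'^{-1}F_1(I+w_1\Lambda)^{-1},\qquad x_1^\perp=x_1'(I+w_1\Lambda)^{-1}.\tag{5}$$

Averaging $w_1(I+w_1\Lambda)^{-1}$ over the independent variable $w_1$ gives
$$\Gamma=\varepsilon(\Lambda)-\sigma^2I,\qquad 0\preceq\Gamma\preceq I .$$
Since $G'$ is real, the diagonal entries of $\Lambda$ are equal. So are those of $\Gamma$, which is a linear combination of $I$ and $\Lambda$.

Let $\ell$ be an eigenvalue of $\Lambda$ chosen by a fair coin. The *effective spectrum* of the encoding is the deterministic even function
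$$\mu(\theta)=\mathbb E\big[\varepsilon(\ell)\,\big|\,\theta_1=|\theta|\big]\in[\sigma^2,1+\sigma^2].$$
Each diagonal entry of $\Gamma$ has conditional mean $\mu(\theta_1)-\sigma^2$ given $\theta_1$.

For a standard complex Gaussian vector $c$ and a fixed matrix $H$, we have $\mathbb E|c^*Hc-\operatorname{tr}H|^2=\|H\|_F^2$ and $\mathbb E|c^\top Hc|^2\le2\|H\|_F^2$. Hence, for filters $A,B$ that do not involve $c_1$,
$$B_1^*A_1=\operatorname{diag}(\zeta,\bar\zeta)+O\big(\|B(\theta_1)\|\,\|A(\theta_1)\|_F\big),\qquad\zeta=\operatorname{tr}(B^*A)(\theta_1),\tag{6}$$
where the error is measured in root mean square over $c_1$.

### Concentration over the modes

The next lemma uses the martingale coupling idea of Pemantle and Peres [16].

**Lemma 1.** *Let $Z$ be either $\sigma^2G^{-1}$, or $\Phi_x$ with $|x|\le1$. For any matrix $H$ depending only on $\theta_1$,*
$$\mathbb E\big[\,|\operatorname{tr}((Z'-\mathbb EZ)H)|\;\big|\;\theta_1\big]=O\big(n^{1/4}\sqrt{\log n}\,\|H\|_F\big).\tag{7}$$
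*For $Z=\sigma^2G^{-1}$ we also have*
$$\big|\mathbb E[\operatorname{tr}((Z'-\mathbb EZ)H)\mid\theta_1]\big|\le12\|H\|.\tag{8}$$

*Proof.* It suffices to prove the conditional bounds for each fixed $H$. When $Z=\sigma^2G^{-1}$, read $M$ as $1$ below. In both cases $\|Z\|,\|Z'\|\le M$.

Let $\mathcal F_j$ be generated by the first $j$ modes. Given $\mathcal F_j$, the remaining angles form the determinantal process of
$$\mathcal K_j=\{f\in\mathcal K:\ f(\theta_1)=\dots=f(\theta_j)=0\}.$$
Indeed, the joint density is a squared determinant, which factorizes in an orthonormal basis adapted to $\mathcal K_j$.

Apply (F2) to $\mathcal K_j\subset\mathcal K_{j-1}$, and give common points the same marks. This couples the laws of the set of modes given $\mathcal F_j$ and given $\mathcal F_{j-1}$ so that the two sets differ in at most one mode. The two values of $Z$ then differ by rank at most four. The Doob martingale of $\operatorname{tr}(ZH)$ therefore has increments
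$$|D_j|\le4\|H\|\big(\mathbb E[M\mid\mathcal F_j]+\mathbb E[M\mid\mathcal F_{j-1}]\big).$$
Also $|\operatorname{tr}((Z'-Z)H)|\le4M\|H\|$. Taking $j=1$ and $M=1$ gives Eq. 8.

The increments are orthogonal conditionally on $\theta_1$, and the marks are independent of $\theta_1$. So the left side of Eq. 7 is $O(\sqrt{n\log n}\,\|H\|)$. By Eq. 3 it is also $O(\sqrt{\log n}\,\|H\|_*)$, where $\|\cdot\|_*$ is the nuclear norm.

Split the singular values of $H$ at the level $n^{-1/4}\|H\|_F$. Apply the first bound to the small part. Apply the second to the large part, whose nuclear norm is at most $n^{1/4}\|H\|_F$. This gives Eq. 7. ∎

### The effective spectrum bounds the risk

Lemmas 2 and 3 hold for encodings of any length.

**Lemma 2.** *Uniformly over scalar filters with $|x|,|y|\le1$,*
$$\langle x,y\rangle=\int\mu\,(x-\hat x)\,\bar y+o(1).$$

*Proof.* By exchangeability of the modes and Eq. 5,
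$$\langle x,y\rangle=\sigma^2\int(x-\hat x)\bar y+\frac mn\,\mathbb E\operatorname{tr}\Big(\Gamma\,\frac{y_1^*x_1'}{p}\Big).$$
By (F1), $\mathbb E\|F(\theta_1)\|_F^2=O(n)$. Hence $\mathbb E\|x'(\theta_1)\|_F=O(\sqrt{n\log n})$.

Apply Eq. 6, and then Eq. 7 with $H=F(\theta_1)$. They show that $y_1^*x_1'/p$ equals $\operatorname{diag}(\zeta,\bar\zeta)$, with $\zeta=((x-\hat x)\bar y)(\theta_1)$, up to an error of mean norm $O(n^{-1/4}\sqrt{\log n})$. Since $\|\Gamma\|\le1$, the second term above is
$$\frac{2m}n\,\mathbb E\big[(\mu(\theta_1)-\sigma^2)\operatorname{Re}\zeta\big]+o(1)=\int\rho\,(\mu-\sigma^2)(x-\hat x)\bar y+o(1).$$
By Cauchy–Schwarz, (F1) and Eq. 4, we may replace $\rho$ by $1$. ∎

**Lemma 3.** $R\ge\exp\int\log\mu-o(1)$.

*Proof.* Put $\gamma=\exp\int\log\mu$. The function $\mu$ is even and bounded above and below, so it has a Szegő factorization [9]. That is, there is a function $g$ with real Taylor coefficients such that $g$ and $1/g$ are bounded and analytic in the unit disc, $g(0)=1$, and $\mu|g|^2=\gamma$ almost everywhere on the circle.

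Since $|g|^2\le1+\sigma^{-2}$, Lemma 2 applies to $g$ after rescaling. For $x\in\{1,g\}$, the function $x-\hat x$ is bounded and analytic. It equals $1$ at $z=0$, because $F$ has no constant term. Using $\mu\bar g=\gamma/g$,
$$\langle x,g\rangle=\gamma\int\frac{x-\hat x}{g}+o(1)=\gamma+o(1).$$
Therefore $0\le\langle1-g,1-g\rangle=R-2\gamma+\gamma+o(1)$. ∎

### Channelwise encodings

Let $V$ be a fixed nonzero finite-dimensional space of real polynomials in $z$ without constant term. Let $f$ be the column vector of an orthonormal basis of $V$. The associated encoding is $F=f\otimes I_p$, of dimension $p\dim V$.

For a positive continuous even weight $\nu$, define
$$K_\nu(\theta)=f(\theta)^*\Big(\int\nu ff^*\Big)^{-1}f(\theta)=\max_{v\ne0}\frac{|v(\theta)|^2}{\int\nu|v|^2},$$
where $v$ ranges over the complex span of $V$.

**Lemma 4.** *The equation $\ell_V=\alpha K_{\varepsilon(\ell_V)}$ has a unique continuous even solution $\ell_V\ge0$, and*
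$$R\to\min_{v\in V}\int\varepsilon(\ell_V)\,|1-v|^2 .$$
*Moreover, every continuous even $\ell^\circ\ge0$ with $\ell^\circ\le\alpha K_{\varepsilon(\ell^\circ)}$ satisfies $\ell^\circ\le\ell_V$.*

*Proof.* We first prove the comparison statement for any solution $\ell_V$. This also gives uniqueness. Since $\sigma^2\le\varepsilon\le1+\sigma^2$, there is a least $\lambda\ge1$ with $\ell^\circ\le\lambda\ell_V$. Then
$$\varepsilon(\ell^\circ)\ge\sigma^2+\frac{\varepsilon(\ell_V)-\sigma^2}{\lambda}\ge\frac{\varepsilon(\ell_V)}{\tilde\lambda},\qquad\tilde\lambda=\frac{\lambda(1+\sigma^2)}{1+\lambda\sigma^2}.$$
Hence $\ell^\circ\le\alpha K_{\varepsilon(\ell^\circ)}\le\tilde\lambda\ell_V$. If $\lambda>1$, then $1<\tilde\lambda<\lambda$, a contradiction.

Next we prove existence. Define $q_n$ by $\operatorname{tr}(q_nA)=\frac1p\mathbb E\operatorname{tr}(G^{-1}(A\otimes I))$ for all $A$. Then $0\preceq q_n\preceq\sigma^{-2}I$. Pass to any subsequence along which $q_n\to q$.

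For a fixed real matrix $A$, Eqs. 6 and 7 give
$$\Lambda_A:=\tfrac1nF_1^*(A\otimes I)G'^{-1}F_1=\operatorname{diag}(\zeta,\bar\zeta)+o(1),\qquad\zeta=\alpha\,(f^*Aqf)(\theta_1),$$
with the error measured in mean norm. Take $A=I$ and set $\ell_V=\alpha f^*qf$. Since $\varepsilon$ is bounded and Lipschitz, (F1) gives $\mu\to\varepsilon(\ell_V)$ in $L^2$.

Now expand $G$ in $\operatorname{tr}A=\frac1p\mathbb E\operatorname{tr}((A\otimes I)G^{-1}G)$ and use Eq. 5:
$$\operatorname{tr}A=\sigma^2\operatorname{tr}(Aq_n)+\frac mp\,\mathbb E\operatorname{tr}(\Lambda_A\Gamma)\;\longrightarrow\;\operatorname{tr}\Big(Aq\int\varepsilon(\ell_V)ff^*\Big).$$
As $A$ is arbitrary, $q=(\int\varepsilon(\ell_V)ff^*)^{-1}$. So $\ell_V$ solves the equation, and by uniqueness it does not depend on the subsequence.

Finally, let $y=1-v$ attain the minimum in the statement. Then $y^\perp=1^\perp$, so Lemma 2 and Eq. 4 give
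$$R=\langle1,y\rangle=\int\varepsilon(\ell_V)(1-\hat1)\bar y+o(1).$$
Here $\hat1\in V$, and $y$ is orthogonal to $V$ for the weight $\varepsilon(\ell_V)$. The integral therefore equals $\int\varepsilon(\ell_V)|y|^2$. ∎

### Proof of Proposition 1

Take $V=\operatorname{span}(z,\dots,z^k)$. For a constant weight $\nu$ we have $K_\nu=k/\nu$. So $\ell_V$ is the constant satisfying $\ell_V\varepsilon(\ell_V)=k\alpha$. The minimum in Lemma 4 is attained at $v=0$, and equals $r(k\alpha)$ by Eq. 1. ∎

### Proof of Proposition 2

*Lower bound.* Put $Q=\mathbb EG^{-1}$. Expanding $d=\mathbb E\operatorname{tr}(G^{-1}G)$ with Eq. 5 gives
$$\frac dn=\frac{\sigma^2}n\operatorname{tr}Q+\frac{2m}n\,\mathbb E\big[\ell\,(\varepsilon(\ell)-\sigma^2)\big].\tag{9}$$
We have $\|F(\theta)\|^2\le L$. Averaging over $c_1$ and using Eq. 8,
$$\mathbb E[\ell\mid\theta_1]=\chi(\theta_1)+O(L/n),\qquad\chi=\tfrac1n\operatorname{tr}(QFF^*).$$

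The function $\chi$ is a nonnegative trigonometric polynomial of degree less than $L$. Its Fourier coefficients are bounded by its mean, which is $\frac1n\operatorname{tr}Q=O(1)$. By (F1),
$$\frac{2m}n\,\mathbb E\ell=\frac1n\operatorname{tr}Q+O(L/n).$$
Substituting into Eq. 9 and using $L=o(n)$ yields the budget constraint
$$\mathbb E[\ell\,\varepsilon(\ell)]=d/n+o(1)\le k\alpha+o(1).$$

Now (F1), Eq. 1 and two applications of Jensen's inequality give
$$\int\log\mu+o(1)\;\ge\;\mathbb E\log\varepsilon(\ell)\;=\;\mathbb E\log r\big(\ell\varepsilon(\ell)\big)\;\ge\;\log\check r\big(\mathbb E[\ell\varepsilon(\ell)]\big).$$
Lemma 3, with the monotonicity and continuity of $\check r$, gives $R_k\ge\check r(k\alpha)$.

*Upper bound.* Proposition 1 gives $R_k\le r(k\alpha)$. This settles $k=1$, since $\check r(0)=r(0)$. Let $k\ge2$ and $\delta=(k-1)\alpha$.

Fix $\eta\in(0,1)$ and a real polynomial $b$ of degree less than $N$ with $\int|b|^2=1$. Define $\ell^\circ$ and $\nu$ by
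$$\ell^\circ\varepsilon(\ell^\circ)=(1-\eta)\,\delta\,|b|^2,\qquad\nu=\varepsilon(\ell^\circ).$$
Choose an even trigonometric polynomial $\tau$ with $1-\eta\le\tau\nu\le1$. By the Fejér–Riesz theorem [9], $\tau=|g|^2/\gamma$ for a constant $\gamma>0$ and a real polynomial $g$ with $g(0)=1$ and no zeros in the closed disc. Thus $\log\gamma=-\int\log\tau$ and $\nu|g|^2\le\gamma$. Set
$$V=\operatorname{span}\big\{1-g,\ \ z^{1+jN}bg\ \ (0\le j\le k-2)\big\},\qquad\dim V\le k .$$

The polynomials $z^{1+jN}b$ are orthonormal. Hence $v=\sum_ja_jz^{1+jN}bg$ satisfies $\int\nu|v|^2\le\gamma\sum_j|a_j|^2$. Maximizing over the $a_j$ gives
$$\alpha K_\nu\ge\alpha(k-1)\,|b|^2\,\tau\ge(1-\eta)\,\delta\,|b|^2/\nu=\ell^\circ .$$
By Lemma 4, $\varepsilon(\ell_V)\le\nu$. Taking $v=1-g$ in that lemma,
$$\lim_nR\le\int\nu|g|^2\le\gamma\le\frac1{1-\eta}\exp\int\log r\big((1-\eta)\delta|b|^2\big).$$
Letting $\eta\to0$ shows that $\log R_k\le\int\log r(\delta|b|^2)$.

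By the definition of the convex envelope, $\log\check r(\delta)$ is the infimum of $\int\log r(\delta\varphi)$ over even step functions $\varphi\ge0$ of mean one. The Fejér means of such a $\varphi$ are nonnegative even trigonometric polynomials of mean one, and they converge to $\varphi$ almost everywhere. By Fejér–Riesz, each has the form $|b|^2$. Since $\log r$ is bounded and continuous, $R_k\le\check r(\delta)$. ∎

### Proof of Proposition 3

In this proof $\ell\ge0$ is a parameter. Put $\psi=\log r$ and $a_j=\mathbb E\big(\frac w{1+w\ell}\big)^j$. Then $\varepsilon=\sigma^2+a_1$, and its first two derivatives in $\ell$ are $-a_2$ and $2a_3$. Differentiating Eq. 1 twice gives
$$\psi''\big(\ell\varepsilon(\ell)\big)=\frac{D}{(\varepsilon-\ell a_2)^3},\qquad D=2a_3-\frac{3a_2^2}{\varepsilon}+\frac{\ell a_2^3}{\varepsilon^2},$$
where $\varepsilon-\ell a_2\ge\sigma^2$.

(i) Cauchy–Schwarz gives $a_2^2\le a_1a_3$, so $D\ge a_3(2\sigma^2-a_1)/\varepsilon$. Since $a_1\le1$, the function $\psi$ is convex when $\sigma^2\ge1/2$.

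(ii) For $w=1$, put $X=1/(1+\ell)$. Then
$$D=\frac{X^6}{\varepsilon^2}\Big(\frac{\sigma^2(2\sigma^2+X)}{X^3}-1\Big).$$
The bracket increases strictly in $\ell$, from $(2\sigma^2-1)(\sigma^2+1)<0$ to $+\infty$. So $\psi$ is strictly concave up to some $\delta_0>0$ and strictly convex afterwards.

Let $S(\delta)=(\psi(\delta)-\psi(0))/\delta$. The function $\delta^2S'(\delta)$ vanishes at $0$ and has derivative $\delta\psi''(\delta)$, so it first decreases and then increases. It must become positive, because $S<0$ and $S(\delta)\to0$ as $\delta\to\infty$. Hence $S$ has a unique minimizer $\delta_*$, and $\delta_*>\delta_0$.

The chord from $0$ to $\delta_*$ is tangent to $\psi$ at $\delta_*$ and lies strictly below $\psi$ in between. This chord, continued by $\psi$, is convex, and is therefore the convex envelope. The claims about copying follow from Proposition 2. ∎

### Proof of Proposition 4

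*Copying.* If $\ell\varepsilon(\ell)=k\alpha$, then $\mathbb E\frac{w\ell}{1+w\ell}\le k\alpha<1$. This bounds $\ell$ independently of $\sigma$, so $r(k\alpha)$ is bounded away from zero.

*Upper bound.* Let $\delta>1$. From $\ell\varepsilon(\ell)\le\sigma^2\ell+1$ we get $r(\delta)\le\sigma^2\delta/(\delta-1)$. With $\beta=(k-1)\alpha/\delta$, Proposition 2 gives
$$R_k\le r(0)^{1-\beta}r(\delta)^\beta\le(1+\sigma^2)\Big(\frac{\sigma^2\delta}{\delta-1}\Big)^{\beta}.$$
Letting $\sigma\to0$ and then $\delta\downarrow1$ gives $R_k\le\sigma^{2(k-1)\alpha-o(1)}$.

*Lower bound.* Let $\sigma\le1$, and take encodings of any length. Fix $\kappa\in(0,\alpha)$ with $k\alpha+3\kappa<1$. We will choose $\eta\in(0,1]$, independent of $\sigma$, such that
$$R\ge\eta\,\sigma^{2((k-1)\alpha+5\kappa)}-o(1).\tag{10}$$
Let $\Theta=\{\theta:\mu(\theta)<\eta\}$. If its normalized measure is at most $(k-1)\alpha+5\kappa$, then Lemma 3 gives Eq. 10. Suppose that its measure is larger. We show that $d$ dimensions cannot describe both the modes in $\Theta$ and the next observation.

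Work in the Gaussian model, in real coordinates adapted to the invariant planes, so that $\Omega$ is diagonal of size $2m$. Let $\Sigma$ be the covariance of $h_{t+1}$ given $u_t$ and the modes. Let $P$ be the projection onto the coordinates of modes with $\theta_a\in\Theta$.

By Gaussian conditioning, the block of $\Sigma$ belonging to mode 1 has trace $\operatorname{tr}\big(w_1(I+w_1\Lambda)^{-1}\big)$. Its mean given $\theta_1$ is $2(\mu(\theta_1)-\sigma^2)$, so $\mathbb E\operatorname{tr}(P\Sigma)\le n\eta$. Also $\mathbb E\operatorname{tr}(C\Sigma C^\top)\le pR$. With $B=C^\top C+P$, we obtain
$$\mathbb E\operatorname{tr}(B\Sigma)\le pR+n\eta.\tag{11}$$

We now bound this trace from below on an event of probability tending to one. The number of angles in $\Theta$ has variance at most its mean, as for any determinantal projection process. By (F1) and Chebyshev's inequality we can therefore choose, using only the angles, two disjoint sets of coordinates:

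- a set $J_1$ of $\lfloor((k-1)\alpha+4\kappa)n\rfloor$ coordinates in the range of $P$;
- a set $J_2$ of $\lfloor(\alpha-\kappa)n\rfloor$ further coordinates.

A standard Gaussian $a\times b$ matrix with $b\le a$ has all singular values within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ [17]. So $\|C\|\le3$, and the columns of $C$ in $J_2$ have smallest singular value at least $c_0=\frac12(\sqrt\alpha-\sqrt{\alpha-\kappa})$.

For a vector $x$ supported on $J_1\cup J_2$,
$$x^\top Bx\ge\|Cx\|^2+\|x_{J_1}\|^2,\qquad c_0\|x_{J_2}\|\le\|Cx\|+3\|x_{J_1}\| .$$
Hence $x^\top Bx\ge c_1\|x\|^2$, where $c_1>0$ depends only on $\alpha$ and $\kappa$.

Choose $w_0>0$ with $\mathbb P(w<w_0)\le\kappa$, and discard the coordinates whose weight is below $w_0$. With probability tending to one, at least $d+\kappa n$ coordinates of $J_1\cup J_2$ remain. On their span, the quadratic form of $\Omega^{1/2}B\Omega^{1/2}$ is at least $c_1w_0\|x\|^2$.

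The matrix $\Omega-\Sigma$ has rank at most $d$. So the positive semidefinite matrix $\Omega^{-1/2}\Sigma\Omega^{-1/2}$ has eigenvalue $1$ on a subspace of codimension at most $d$. This subspace meets the span above in dimension at least $\kappa n$. Therefore
$$\operatorname{tr}(B\Sigma)=\operatorname{tr}\big(\Omega^{1/2}B\Omega^{1/2}\cdot\Omega^{-1/2}\Sigma\Omega^{-1/2}\big)\ge c_1w_0\kappa n .$$

Take $\eta=\min\{1,c_1w_0\kappa/3\}$. Since $p<n$ for large $n$, Eq. 11 gives $R\ge2\eta-o(1)$, and Eq. 10 holds in this case too.

Letting $n\to\infty$, then $\sigma\to0$, and then $\kappa\to0$ in Eq. 10 gives $R_k^\infty\ge\sigma^{2(k-1)\alpha+o(1)}$. Together with $R_k^\infty\le R_k$, this completes the proof. ∎
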